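\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title{\bf Curves of Minimax Spirality\\ via a Linear Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, elementary proof of the Kaya--Noakes--Schrader classification of planar curves that minimize the largest rate of change of curvature, for given length and end data. The curvature of such a curve minimizes a linear functional over a set of Lipschitz functions, with a weight that is an affine function of position. It is therefore as small as possible on one side of a fixed line and as large as possible on the other. This produces the Euler spirals and circular arcs, and straight segments can lie only on the line. One argument covers constrained and unconstrained curvature, and it uses no optimal control theory.
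\end{abstract}

\noindent{\bf Key words.} Minimax spirality, Euler spirals, Lagrange multipliers, Lipschitz extension, Chattering.

\noindent{\bf AMS subject classifications.} Primary 49K35; Secondary 53A04.

\section{Introduction}

Let $z=(x,y):[0,t_f]\to\R^2$ be a unit-speed $C^2$-curve, with $\dot z=(\cos\theta,\sin\theta)$ and signed curvature $\kappa=\dot\theta$. Its \emph{spirality} is $\dot\kappa$, and $\|\dot\kappa\|_\infty$ is the Lipschitz constant $\Lip\kappa$. For a fixed length $t_f$ and a bound $0<a\le\infty$, a \emph{curve of minimax spirality} solves, among curves with Lipschitz curvature,
\[
\mbox{(P)}\left\{\begin{array}{rl}
\min & \Lip\kappa\\[1mm]
\mbox{s.t.} & z,\ \dot z\mbox{ and }\kappa\mbox{ take prescribed values at }0\mbox{ and }t_f,\\[1mm]
& |\kappa(t)|\le a\ \mbox{ for all }t\in[0,t_f].
\end{array}\right.
\]
The end curvatures may also be left free.

Kaya, Noakes and Schrader posed this problem and classified its solutions \cite[Theorem~1]{KNS}. For $a=\infty$, a solution that does not chatter is a line segment, a circular arc or a concatenation of Euler spirals. For $a<\infty$, every solution is a concatenation of arcs of these three kinds. Our purpose is to prove this more simply.

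\subsection{Related problems and relevance}

The proof in \cite{KNS}, the only one we know of, turns (P) into a control problem with five states and applies a maximum principle with state constraints. It then treats singular arcs, boundary arcs and normality, and derives a third-order equation for the switching function.

The closest relative of (P) asks for the shortest curve with a given bound on $|\dot\kappa|$, and was studied by Boissonnat, C\'er\'ezo and Leblond \cite{BCL}. For that problem Sussmann \cite{Sus} excluded junctions between straight segments and spirals; Lemma~\ref{lem:junction} below is the counterpart for (P). Degtiariova-Kostova and Kostov \cite{DK} showed that shortest curves can switch infinitely often.

One derivative lower, Moser \cite{Mos} minimized $\|\kappa\|_\infty$ at fixed length; see also \cite{KNS2}. Moser's planar solutions, like ours, are described by their position relative to a fixed line, and he too uses an $L^2$ penalty to single out a given minimizer.

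Three other ingredients are classical. Proving a multiplier rule by penalization follows McShane \cite{McS73}. Formula \eqref{eq:least} is the extremal Lipschitz extension of \cite{McS34}, truncated at $-a$. The wiggle in Lemma~\ref{lem:junction} is a geometric form of Kelley's second-order test \cite{Kel}.

\subsection{Contribution}

We take the curvature itself as the unknown. The bounds on $\kappa$ and $\dot\kappa$ then define a convex set and need no multipliers. Only three scalar constraints remain, and they lead to the linear inequality \eqref{eq:main}. One substitution in it gives the spirals and circular arcs together (Lemma~\ref{lem:off}). No maximum principle, adjoint equation, switching function or normality argument is needed.

Two further lemmas complete the proof, and each supplies a step left incomplete in \cite{KNS}. Lemma~\ref{lem:on} shows that the curve does split into arcs, which is taken for granted there. Lemma~\ref{lem:junction} excludes junctions between segments and spirals, which first-order conditions alone cannot do (Remark~\ref{rem:second}).

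Section~\ref{sec:reform} derives the inequality, and Section~\ref{sec:class} deduces the classification.

\section{Reformulation and Multiplier Rule}
\label{sec:reform}

An \emph{arc} is a piece of the curve along which $\kappa$ is affine. It is a \emph{spiral} if $\dot\kappa\ne0$, and a circular arc or a straight segment otherwise. As in \cite{KNS}, a concatenation may have infinitely many arcs. We use the word in a strict sense: $z$ is a \emph{concatenation} if there is a finite set $E$ such that $z$ consists of finitely many arcs over every compact interval in $[0,t_f]\setminus E$. It \emph{chatters} if finitely many arcs do not suffice for the whole curve.

\subsection{Reformulation}

Fix a solution $z$ of (P) and put $b:=\Lip\kappa$. If $\kappa$ is affine, then $z$ is a single arc. So, until Theorem~\ref{thm}, we assume that $\kappa$ is not affine; in particular $b>0$. Let
\[
K:=\{k:[0,t_f]\to\R\ :\ \Lip k\le b,\ |k|\le a,\ k(0)=\kappa(0),\ k(t_f)=\kappa(t_f)\}.
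\]
This set is convex, and it is compact in $L^2$ by the Arzel\`a--Ascoli theorem. It contains the affine function $k_*$ with the same end values as $\kappa$, and $\Lip k_*<b$ because $\kappa$ is not affine.

For $k\in L^2$ define
\[
\theta_k(t):=\theta(0)+\int_0^t k,\qquad
F(k):=\Big(\int_0^{t_f}\cos\theta_k,\ \int_0^{t_f}\sin\theta_k,\ \theta_k(t_f)\Big).
\]
Thus $F(k)$ records the displacement and final direction of the curve with curvature $k$. The optimality of $z$ gives
\begin{equation}\label{eq:opt}
F(k)\ne F(\kappa)\quad\mbox{whenever } k\in K \mbox{ and } \Lip k<b.
\end{equation}
The map $F$ is $C^1$, since $k\mapsto\theta_k$ is a continuous affine map from $L^2$ to $C[0,t_f]$. Differentiating and exchanging the order of integration, we get for $n\in\R^3$
\begin{equation}\label{eq:deriv}
n\cdot F'(\kappa)\eta=\int_0^{t_f} g(z(t))\,\eta(t)\,dt,
\end{equation}
where
\[
g(X,Y):=n_1\,(Y-y(t_f))-n_2\,(X-x(t_f))+n_3 .
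\]
If $n\neq0$, the affine function $g$ is not identically zero.

\subsection{Multiplier rule for Problem (P)}

\begin{lemma}[Multiplier Rule]\label{lem:mult}
Let $G$ be a $C^1$ map from a Hilbert space to $\R^3$, let $D$ be a compact convex subset of that space, and let $w_0,w_*\in D$. Suppose that $G$ omits the value $G(w_0)$ on $D_\varepsilon:=(1-\varepsilon)D+\varepsilon w_*$ for every $\varepsilon\in(0,1)$. Then there is a unit vector $n$ such that $n\cdot G'(w_0)(w-w_0)\ge0$ for all $w\in D$.
\end{lemma}

\begin{proof}
Let $w_\varepsilon$ minimize $|G(w)-G(w_0)|+\|w-w_0\|^2$ over $D_\varepsilon$. Comparison with $(1-\varepsilon)w_0+\varepsilon w_*$ shows that $w_\varepsilon\to w_0$ as $\varepsilon\to0$. Let $n_\varepsilon$ be the unit vector along $G(w_\varepsilon)-G(w_0)\neq0$. For $w\in D$, the direction $d:=(1-\varepsilon)w+\varepsilon w_*-w_\varepsilon$ leads from $w_\varepsilon$ into $D_\varepsilon$, so
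\[
n_\varepsilon\cdot G'(w_\varepsilon)d+2\langle w_\varepsilon-w_0,d\rangle\ge0 .
\]
Let $\varepsilon\to0$ along a sequence for which $n_\varepsilon$ converges.
\end{proof}

Every element of $(1-\varepsilon)K+\varepsilon k_*$ has Lipschitz constant less than $b$. By \eqref{eq:opt}, the lemma applies with $(G,D,w_0,w_*)=(F,K,\kappa,k_*)$. By \eqref{eq:deriv}, there is an affine function $g\not\equiv0$ on the plane such that
\begin{equation}\label{eq:main}
\int_0^{t_f} g(z(t))\,\big(k(t)-\kappa(t)\big)\,dt\ \ge\ 0\qquad\mbox{for all }k\in K .
\end{equation}

\section{Classification of Optimal Curves}
\label{sec:class}

Let $Z:=\{t\in[0,t_f]: g(z(t))=0\}$. If $g$ is constant, $Z$ is empty. Otherwise $Z$ is the set of times at which $z$ meets the line $g=0$. Whenever we define a competitor $k$ on a subinterval only, it equals $\kappa$ elsewhere.

\begin{lemma}[Arcs off the Line]\label{lem:off}
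If $(s,r)\subset[0,t_f]\setminus Z$, then $z$ consists of at most three arcs over $[s,r]$. Each is a spiral with $|\dot\kappa|=b$ or a circular arc with $|\kappa|=a$.
\end{lemma}

\begin{proof}
Suppose that $g(z)>0$ on $(s,r)$, and put
\begin{equation}\label{eq:least}
k(t):=\max\{\kappa(s)-b(t-s),\ -a,\ \kappa(r)-b(r-t)\},\qquad s\le t\le r.
\end{equation}
Each entry is at most $\kappa(t)$. Hence $k\le\kappa$, with equality at $s$ and $r$, and $k\in K$. Now \eqref{eq:main} forces $\kappa=k$. If $g(z)<0$, use $\min\{\kappa(s)+b(t-s),\,a,\,\kappa(r)+b(r-t)\}$ instead.
\end{proof}

The rest of the curve lies on the line. The next lemma rules out irregular contact, such as along a Cantor set.

\begin{lemma}[Contact with the Line]\label{lem:on}
The set $Z'$ of accumulation points of $Z$ is a finite union of points and closed intervals.
\end{lemma}

\begin{proof}
We may assume that $Z\ne\emptyset$ and, after a rigid motion and a positive rescaling of $g$, that $g(z)=y$. By Rolle's theorem, zeros of $\dot y=\sin\theta$ and of $\ddot y=\kappa\cos\theta$ accumulate at each point of $Z'$. So $\sin\theta=\kappa=0$ at such a point, and zeros of $\kappa$ accumulate there.

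Let $s<r$ be points of $Z'$ with $r-s<\pi/\|\kappa\|_\infty$, and put $\phi:=\theta-\theta(s)$. Then $|\phi|<\pi$ on $[s,r]$ and $\phi(s)=\phi(r)=0$. It suffices to show that $\phi\equiv0$ on $[s,r]$. Indeed, then $[s,r]\subset Z'$, so the closed set $Z'$ meets every sufficiently short interval in a connected set.

\emph{Case $\cos\theta(s)=-1$.} Take $k=0$ on $[s,r]$ in \eqref{eq:main}. Integrating by parts,
\[
0\le-\int_s^r y\,\dot\phi=\int_s^r\dot y\,\phi=-\int_s^r\phi\sin\phi ,
\]
and so $\phi\equiv0$.

\emph{Case $\cos\theta(s)=1$.} Let $m\in(s,r)$ maximize $|\phi|$ on $[s,r]$, so that $\kappa(m)=0$. Take zeros $p<q<m$ of $\kappa$ near $s$, and put $h:=q-p$. Let $k(t)=\kappa(t+h)$ on $[p,m-h]$ and $k=0$ on $[m-h,m]$. Then $k\in K$, and \eqref{eq:main} reads
\[
0\le\int_q^m\big(y(t-h)-y(t)\big)\kappa(t)\,dt-\int_p^q y\kappa .
\]
Dividing by $h$ and letting $p,q\to s$ gives $0\le-\int_s^m\kappa\sin\theta=\cos\phi(m)-1$. Hence $\phi(m)=0$, and again $\phi\equiv0$.
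\end{proof}

The last lemma uses the fact that wiggling a straight segment brings its ends closer together. This fixes the sign of a multiplier.

\begin{lemma}[No Segment Adjoins a Spiral]\label{lem:junction}
No straight segment of $z$ is immediately followed or preceded by a spiral with $|\dot\kappa|=b$.
\end{lemma}

\begin{proof}
Suppose otherwise. Reversal and isometries take solutions to solutions for the transformed data. So we may assume, for some $r$ and some small $\delta>0$, that
\[
y=\theta=\kappa=0\ \mbox{ on }[r-3\delta,r],\qquad
\kappa(t)=b(t-r)\ \mbox{ and }\ y>0\ \mbox{ on }(r,r+\delta].
\]
Let $J:=[r-2\delta,r-\delta]$, with midpoint $m$, and let $K_J:=\{k\in K: k=0\mbox{ on }J\}$. Let $k_J\in K_J$ be affine on each side of $J$. Since $\kappa$ vanishes beyond both ends of $J$, we have $\Lip k_J<b$.

Fix a smooth $\psi\not\equiv0$, supported in $J$ and odd about $m$, with $|\dot\psi|<a$ and $|\ddot\psi|<b$. For $k\in K_J$ and $0\le c\le1$ we have $k+c\dot\psi\in K$. As $\theta_k$ is constant on $J$ and $\int_J\sin(c\psi)=0$,
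\[
F(k+c\dot\psi)=G(k,\sigma):=F(k)-\sigma\,\big(\cos\theta_k(m),\sin\theta_k(m),0\big),
\]
where $\sigma=\int_J(1-\cos(c\psi))$ ranges over an interval $[0,\sigma_0]$ with $\sigma_0>0$. If $\Lip k<b$, then $\Lip(k+c\dot\psi)<b$, so $G(k,\sigma)\ne G(\kappa,0)$ by \eqref{eq:opt}. Apply Lemma~\ref{lem:mult} with $D=K_J\times[0,\sigma_0]$, $w_0=(\kappa,0)$ and $w_*=(k_J,0)$. We obtain a new unit vector $n$, with its affine function $g$, such that
\begin{equation}\label{eq:sign}
\int_0^{t_f} g(z)\,(k-\kappa)\ \ge\ \sigma n_1\qquad\mbox{for all }k\in K_J,\ \sigma\in[0,\sigma_0].
\end{equation}

Taking $k=\kappa$ shows that $n_1\le0$. Now let $\sigma=0$. Since $k-\kappa$ may be any $C^1$-small function supported in $(r-\delta,r)$, the function $g$ vanishes on a piece of the $x$-axis. Thus $g(z)=n_1y$, and $n_1<0$ because $g\not\equiv0$. Finally, take $k(t)=b(t-r+\delta)$ on $[r-\delta,r]$ and $k=b\delta$ on $[r,r+\delta]$. This function lies in $K_J$, and it makes the integral in \eqref{eq:sign} equal to $n_1\int_r^{r+\delta}y\,(b\delta-\kappa)<0$, a contradiction.
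\end{proof}

\begin{theorem}[Classification of Optimal Curves]\label{thm}
For $0<a\le\infty$, every solution of {\rm(P)} is a concatenation of spirals, circular arcs and straight segments, not all of which need occur. If $a=\infty$ and the solution does not chatter, then it is (i) a straight segment, (ii) a circular arc or (iii) a concatenation of finitely many spirals.
\end{theorem}

\begin{proof}
Both statements hold if $\kappa$ is affine, so assume that it is not. Let $E$ be the boundary of $Z'$, which is finite by Lemma~\ref{lem:on}. A compact interval in $[0,t_f]\setminus E$ either lies in $Z'$ or contains only finitely many points of $Z$. In the first case $z$ is straight there. In the second, Lemma~\ref{lem:off} splits it into finitely many arcs. Thus $z$ is a concatenation of straight segments, spirals with $|\dot\kappa|=b$ and, only if $a<\infty$, circular arcs with $|\kappa|=a$.

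Suppose that there are finitely many arcs. A maximal straight segment cannot be the whole curve, so it would adjoin another arc. Continuity of $\kappa$ excludes a circular arc, and Lemma~\ref{lem:junction} excludes a spiral. So there is no straight segment, and for $a=\infty$ only spirals remain.
\end{proof}

The following two remarks are not used in the proof.

\begin{remark}[Why the Wiggle Is Needed]\label{rem:second}
Consider a segment of the $x$-axis followed by a short spiral, with $\theta(0)=0$ and $\kappa(t)=b\max\{t-r,0\}$. By Lemma~\ref{lem:junction}, this curve is not optimal. Yet it satisfies the maximum principle of \cite{KNS}: in the notation used there, take $\lambda_1=1$, $\lambda_2=0$, $\lambda_3=y$, $\lambda_4(t)=-\int_0^t y$, and let $\lambda_0$ be the mean of $|\lambda_4|$. The proof of the Total Singularity lemma in \cite{KNS} treats $\lambda_4=0$ as an equilibrium of the third-order equation. That equation, however, has a forcing term equal to a nonzero multiple of $\kappa$.
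\end{remark}

\begin{remark}[Infinitely Many Arcs]
The first statement of Theorem~\ref{thm} cannot be restricted to finite concatenations. By \cite{DK}, a generic shortest curve with $|\dot\kappa|\le2$, prescribed end tangents and curvatures, and endpoints more than $320\sqrt\pi$ apart has infinitely many switchings. Such a curve solves (P) for its own length and end data, with any $a\ge\|\kappa\|_\infty$. To see this, suppose that a competitor has curvature $k$ with $\Lip k<2$. It is not straight, so by \eqref{eq:deriv}, applied to the competitor, $F'(k)$ maps $C_c^\infty(0,t_f)$ onto $\R^3$. The implicit function theorem then gives a slightly shorter curve with the same end data and $|\dot\kappa|<2$, which is impossible.
\end{remark}

\subsection{Free curvatures at the endpoints}

A curve that is optimal when one or both end curvatures are free remains optimal when they are fixed at its own values. Theorem~\ref{thm} therefore covers these cases too.

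\section{Conclusion}

The classification of curves of minimax spirality follows from a multiplier rule in $\R^3$ and a few explicit changes of the curvature. The proof also gives some extra information. Junctions can accumulate at only finitely many points, all on one line. Moreover, even when $a<\infty$, an optimal curve that contains a straight segment is either entirely straight or chatters.

\end{document}
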